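# When Contrastive Learning Isolates Content from Style: A Sharp Threshold in Temperature and Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is commonly said to keep the *content* that data augmentations preserve and to discard the *style* that they change. Existing identifiability results support this for idealised objectives, or for augmentations whose distribution matches the similarity function. We study the InfoNCE loss itself, with cosine similarity and finitely many negatives, in a nonparametric model with dependent latents. Suppose that a $k$-dimensional content survives augmentation up to a resolution $\varepsilon$. We embed in a sphere of any dimension $m>k$, using temperature $\tau$ and $K$ negatives. As $\varepsilon\to0$, identifiability is decided by comparing $\min\{K,\tau^{-m/2}\}$ with $\varepsilon^{-k}$. If the former is larger by a power of $1/\varepsilon$, *every* near-minimiser block-identifies content. If it is smaller by a power of $1/\varepsilon$, some near-minimiser is useless for *every* fixed downstream task. The result covers a compact version of the content-style model of von Kügelgen et al., once a small amount of pixel noise is added to the views.

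## 1 Introduction

Chapter 4 of von Kügelgen's thesis [1], based on [2], describes data augmentation through a latent variable model. Two views share a block of content variables and differ in style variables, which may depend causally on content. The chapter's main result concerns exact minimisers of an alignment term minus a differential entropy, with output dimension equal to the content dimension. It is put forward as an explanation for the success of InfoNCE [3], the loss behind SimCLR [4].

The thesis notes several differences between this result and practice. Batches are finite, the content dimension is unknown, and the global optimum is not reached. These matter, since contrastive learning is known to lose invariant features [15]. We therefore ask: *for which hyperparameters does a nearly optimal InfoNCE loss guarantee that content has been identified?*

**Our Approach.** The usual argument shows that an optimal similarity reproduces the log density ratio between positive and negative pairs. In a nonparametric model, a cosine similarity of fixed dimension generally cannot express that ratio, and no formula for the optimum is available. We argue by improvement instead. If an encoder places distant contents on top of each other, we rotate the corresponding regions apart and show that the loss decreases.

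**Structure and Contributions.** After discussing earlier work (§2) and stating the model (§3), we give two matching results (§4).

- Above a threshold in temperature and batch size, all near-minimisers of InfoNCE block-identify content (Theorem 4.1). Only an upper bound on the content dimension is needed. An excess loss of $\delta$ still allows content to be decoded with probability $e^{-\delta}$.
- Below the same threshold, there are near-minimisers from which no fixed function of content can be predicted better than by a constant (Theorem 4.2).

Limitations are discussed in §5. Full proofs are in Appendix A.

## 2 Preliminaries and Related Work

**The InfoNCE Loss.** An *encoder* is a measurable map $g$ from the observation space to the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$. Let $(x,x')$ be a pair of views, and let $x_1,\dots,x_K$ be independent copies of $x$, independent of the pair. The loss is

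$$
\mathcal L(g)=\mathbb E\left[-\log\frac{e^{\langle g(x),g(x')\rangle/\tau}}{e^{\langle g(x),g(x')\rangle/\tau}+\sum_{j=1}^Ke^{\langle g(x),g(x_j)\rangle/\tau}}\right].
$$

For $K\to\infty$, Wang and Isola [5] split it into an alignment term and a uniformity term. We use their decomposition.

**Identifiability with a Prescribed Latent Distribution.** Zimmermann et al. [6] prove linear identifiability when the conditional law of positive pairs matches the similarity. Rusak et al. [7] extend this to anisotropic conditionals by modifying the loss. Recent results for other objectives also prescribe the latent or predictive distribution [8, 9]. With content-preserving augmentations, orthogonal recovery need not be optimal [10].

**Other Guarantees.** Lin and Mei [11] obtain approximate sufficiency when the loss is near its infimum over *all* similarity functions, a value that spherical encoders of fixed dimension need not approach. Other work treats cluster labels, using a spectral loss [13] or a restricted encoder class [14]. Closest to ours is the work of Gui, Ma and Ma [12]. They show that multi-modal InfoNCE maximises mutual information and adapts to the intrinsic dimension. They work with infinite batches and $\tau\to0$, and assume that exactly aligned, maximally informative encoders exist. In our setting only constant encoders are exactly aligned.

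**Negative Results.** Optimal encoders can suppress features [15], and guarantees become vacuous when augmentations of different examples do not overlap [16]. Ozair et al. [17] explain incomplete representations by the fact that InfoNCE can only reward about $\log K$ nats of mutual information. Theorem 4.2 builds on these ideas. To our knowledge, no matching positive result was known.

## 3 Problem Formulation

### 3.1 Data Generating Process

The content $c$ has a fixed distribution on $[0,1]^k$, with $k\ge1$. The law of the views depends on a resolution $\varepsilon$ with $1/\varepsilon\in\mathbb N$. We assume that $(c,x,x')$ and $(c,x',x)$ have the same law.

Divide $[0,1]^k$ into cubes of side $\varepsilon$, called *cells*. The *neighbours* of a cell $Q$ are the cells that touch it, including $Q$ itself. Their union is denoted by $Q^*$. The following hold with a constant $B$ independent of $\varepsilon$.

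**Assumption 3.1 (Content density).** $c$ has a density with values in $[1/B,B]$.

**Assumption 3.2 (Approximate content-invariance).** There is a measurable map $\hat c$ into $[0,1]^k$ with $\|\hat c(x)-c\|_\infty\le\varepsilon$ almost surely.

**Assumption 3.3 (Everything else changes).** For every cell $Q$ and every bounded measurable $\varphi$,

$$
\operatorname{Var}\big(\varphi(x)\mid c\in Q^*\big)\le B\,\mathbb E\big[(\varphi(x)-\varphi(x'))^2\mid c\in Q^*\big].
$$

The map $\hat c$ is unknown to the learner. Assumption 3.3 says that, once content is known to resolution $\varepsilon$, no further feature is nearly invariant.

Next, we show that these assumptions cover a compact version of the model in [1, §4.3], with pixel noise as one extra augmentation.

**Proposition 3.4 (Content-style model with pixel noise).** *Let $z=(c,s)$ have a density on $[0,1]^k\times[0,1]^{n_s}$ that is bounded above and away from zero. Let $f$ be a bi-Lipschitz embedding of this cube in a Euclidean space. Given $z$, draw two views independently, as follows.*

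1. *Draw a subset $I\subseteq\{1,\dots,n_s\}$ from a fixed law under which each index has positive probability of belonging to $I$.*
2. *Draw $\tilde s_I$ from a jointly continuous density $p_I(\tilde s_I\mid s_I)$ on $[0,1]^I$, and keep the other style coordinates.*
3. *Return $f(c,\tilde s)+\sigma\xi$, where $\xi$ is an independent bounded random vector with a fixed density.*

*Then, for all small $\sigma>0$, Assumptions 3.1–3.3 hold with some $\varepsilon\asymp\sigma$ and with $B$ independent of $\sigma$.*

No independence among the latents is required. In particular, content may cause style.

### 3.2 Learning Target

We fix $m>k$ and let $\varepsilon\to0$, with

$$
\tau=\varepsilon^{\,a+o(1)},\qquad K=\varepsilon^{-b+o(1)},\qquad 0\le a,b<\infty .
$$

Encoders and decoders may depend on $\varepsilon$, which we omit from the notation. The *excess loss* of a family of encoders $g$ is

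$$
\delta=\limsup_{\varepsilon\to0}\big(\mathcal L(g)-\inf\mathcal L\big).
$$

If $\delta=0$, we call $g$ an *asymptotic minimiser*.

Block-identifiability in [1, 2] means that $g(x)=h(c)$ for an invertible $h$. With noise, we ask that $g(x)$ be close to $h(c)$, and that $h$ have an inverse which tolerates much larger errors.

**Definition 3.5 (Asymptotic block-identifiability).** The encoders $g$ *asymptotically block-identify content* if there are radii $r>0$ and maps $h:[0,1]^k\to\mathbb R^{m+1}$ and $d:\mathbb R^{m+1}\to[0,1]^k$, all depending on $\varepsilon$, such that in probability

$$
\frac{|g(x)-h(c)|}{r}\to0
\qquad\text{and}\qquad
\sup_{|v-h(c)|\le r}|d(v)-c|\to0 .
$$

Read at resolution $r$, such a representation contains all of the content and nothing else.

## 4 Identifiability Theory

### 4.1 Above the Threshold

**Theorem 4.1 (Identifying content with InfoNCE).** *Let Assumptions 3.1–3.3 hold, let $m>k$, and suppose that*

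$$
\min\{am/2,\;b\}>k .
$$

*Let $g$ be any family of encoders with excess loss $\delta<\infty$.*

*(i) There are constants $C,\beta>0$ and decoders $d$ such that*

$$
\liminf_{\varepsilon\to0}\ \mathbb P\big(|d(g(x))-c|\le C\varepsilon^\beta\big)\ge e^{-\delta}.
$$

*(ii) If $\delta=0$, then $g$ asymptotically block-identifies content, with $|g(x)-h(c)|=O(\sqrt\tau)$ in probability.*

**Proof Sketch.** Consider first infinitely many negatives. Cut the content space into small blocks and apply an independent random rotation to the image of each block, interpolating near the boundaries. Because $m>k$ and $am/2>k$, the rotations can be large enough to separate the blocks and still have a negligible effect on alignment. The loss drops by the cross-entropy of guessing the block from nearby embeddings. This cross-entropy is therefore at most $\delta+o(1)$.

With finitely many negatives, an embedding far from all negatives pays little for being misaligned. We show that for $b>k$ such points can be moved at negligible cost. This reduces the problem to the first case.

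**Intuition.** The views distinguish about $\varepsilon^{-k}$ contents. The loss can reward distinguishing at most $K$ of them, and the sphere has room for about $\tau^{-m/2}$. When both numbers exceed $\varepsilon^{-k}$, counting suggests that all but $O(1)$ nats of content are kept. This is not enough, since those nats could be a class label. The rotation argument shows that they can only concern fine detail.

**Discussion.** The theorem needs no regulariser and no invertibility or smoothness of the encoder. It applies to any model class that comes close to $\inf\mathcal L$. Style may remain readable at scales of order $\sqrt\tau$ and below. This agrees with the experiments in [1, §4.6], where surplus dimensions carry some style information.

### 4.2 Below the Threshold

**Theorem 4.2 (Uninformative near-minimisers).** *Let Assumptions 3.1 and 3.2 hold, let $m>k$, and suppose that*

$$
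\min\{am/2,\;b\}<k .
$$

*Then there is an asymptotic minimiser $g$ such that, for every bounded measurable $\varphi$,*

$$
\mathbb E\,\big|\,\mathbb E[\varphi(c)\mid g(x)]-\mathbb E\varphi(c)\,\big|\to0 .
$$

**Proof Sketch.** Discard the leading digits of $\hat c(x)$. The digits that follow are still shared by the two views. There are enough of them to simulate a nearly optimal distribution on the sphere with almost perfect alignment.

**Discussion.** Exactly invariant content satisfies Assumption 3.2 for every $\varepsilon$. Taking $a=b=0$ shows that, under exact invariance, no fixed temperature and batch size make near-optimality a certificate of identification. The small amount of noise in Proposition 3.4 is therefore essential.

## 5 Discussion

**Theory vs Practice.** The two conditions read $\tau\ll\varepsilon^{2k/m}$ and $K\gg\varepsilon^{-k}$. The first becomes mild for wide embeddings, whereas the second does not depend on the width. Adding noise relaxes both, at the price of a coarser content. Our results are asymptotic, and their constants grow quickly with $m$ and $k$. They concern the population loss and allow nonlinear decoders.

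**What Remains Open.** We do not treat the boundary $\min\{am/2,b\}=k$, the case $m\le k$, or unbounded noise. Below the threshold, Theorem 4.2 shows that a vanishing excess loss guarantees nothing. Exact minimisers, or those found by a particular optimiser, may still be informative.

## 6 Summary

Near-minimisers of InfoNCE isolate content when both the batch and the embedding sphere can hold more contents than the augmentations distinguish. When either holds fewer, a near-minimiser can lose every fixed feature of the content. The two regimes meet at the same exponent.

## Appendix A: Proofs

Throughout, $\varepsilon$ is small, and $C$ denotes constants that depend neither on $\varepsilon$ nor on the encoder. We write $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$. The cell containing $y$ is $Q(y)$. The symbols $\mathbb P_Q$, $\mathbb E_Q$ and $\operatorname{Var}_Q$ refer to conditioning on $c\in Q^*$. Balls are closed.

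### A.1 Proof of Proposition 3.4

Assumption 3.1 is immediate. Let $\hat c(x)$ be the content of a point in the image of $f$ nearest to $x$, chosen measurably. Since $f$ is bi-Lipschitz and $\xi$ is bounded, $\|\hat c(x)-c\|_\infty\le C_0\sigma$. Assumption 3.2 follows with $\varepsilon=1/\lfloor1/(C_0\sigma)\rfloor\le2C_0\sigma$.

Let $P_z$ be the law of a view given $z$. There are $\alpha>0$ and $n\in\mathbb N$, independent of $\sigma$, such that the common part $P_z\wedge P_{z^*}$ has mass at least $\alpha$ in the following two cases.

- *The styles agree and $\|c-c^*\|_\infty\le3\varepsilon/n$.* Use the same $\tilde s$ for both views. They then differ by a translation of $\xi$ of size at most $C/n$, and translation is continuous in $L^1$.
- *Only style coordinate $l$ differs, by at most $1/n$.* Fix a subset $I\ni l$ of positive probability, and use the uniform continuity of $p_I$.

Let $M(z)$ and $V(z)$ be the mean and variance of $\varphi$ under $P_z$. Integrate the inequality $(M(z)-M(z^*))^2\le2(\varphi-M(z))^2+2(\varphi-M(z^*))^2$ against the common part. In both cases,

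$$
\alpha\,(M(z)-M(z^*))^2\le2V(z)+2V(z^*).
$$

Now draw $z,z^*$ independently from $\mathbb P_Q$. Join them by moving the content in $n$ equal steps, and then each style coordinate in $n$ equal steps.

The law of $z$ is within constant factors of the uniform law on the box $Q^*\times[0,1]^{n_s}$. A fixed convex combination of two independent uniform variables on an interval has at most twice the uniform density. Hence the law of each intermediate point is at most $C$ times that of $z$. Cauchy–Schwarz along the path gives $\operatorname{Var}_QM\le C\,\mathbb E_QV$.

Finally, $\operatorname{Var}_Q\varphi(x)=\operatorname{Var}_QM+\mathbb E_QV$ and $\mathbb E_Q(\varphi(x)-\varphi(x'))^2=2\,\mathbb E_QV$. This proves Assumption 3.3. ∎

### A.2 Auxiliary Lemmata

We rescale the sphere to radius $R=(2\tau)^{-1/2}$ and put $u=Rg(x)$, $u'=Rg(x')$ and $u_j=Rg(x_j)$. Let $\kappa(u,v)=e^{-|u-v|^2}$. For a finite measure $\mu$, let $\kappa\mu(v)=\int\kappa(v,\cdot)\,d\mu$. Define

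$$
S=\sum_{j=1}^K\kappa(u,u_j),\qquad D=\log(1+1/S),
$$

$$
A=\mathbb E|u-u'|^2,\qquad A_0=\mathbb E\big(|u-u'|^2-D\big)_+,\qquad H=\mathbb E\log(1+S).
$$

Then $\mathcal L=\mathbb E\log(1+e^{|u-u'|^2}S)$. For $y\ge0$, the quantity $\log(1+e^yS)$ is at least $\max\{\log(1+S),\,y+\log S\}$ and at most $y+\log(1+S)$. Therefore

$$
A_0+H\le\mathcal L\le A+H. \tag{1}
$$

The term $H$ depends only on the law of $u$, and we also write it as $H(u)$. Further, let

$$
\rho(v)=\mathbb E\,\kappa(v,u),\qquad \rho_Q(v)=\mathbb E[\kappa(v,u);\,c\in Q],\qquad F=A+\mathbb E\log\frac{\rho(u)}{\varepsilon^k}.
$$

Up to an additive constant, $F$ is the infinite-batch loss of [5]. Its infimum over encoders is $F^*$.

The first lemma is a covering argument familiar from kernel regression [18].

**Lemma A.1 (Covering).** *Take any grid of cubes of side $\lambda\ge1$ in $\mathbb R^{m+1}$, and let $P(u)$ be the cube containing $u$. For finite measures $\mu,\nu$ on the sphere and any point $v$,*

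$$
\int\frac{\kappa(u,v)}{\mu(P(u))}\,d\mu(u)\le C,\qquad
\int\log(\kappa\mu+\kappa\nu)\,d\mu\le\int\log\kappa\mu\,d\mu+C|\nu| .
$$

*Here $|\nu|$ is the total mass, and $C$ depends only on $m$.*

*Proof.* The first integral is at most $\sum_P\sup_{u\in P}\kappa(u,v)\le C$. For $\lambda=1$, we have $\kappa\mu(u)\ge e^{-(m+1)}\mu(P(u))$. Hence $\int(\kappa\nu/\kappa\mu)\,d\mu\le C|\nu|$. Now use $\log(1+y)\le y$. ∎

**Lemma A.2 (Stability).** *Let $u,\tilde u$ be random points on the sphere with $\mathbb P(|\tilde u-u|>s)\le\theta$, where $s,\theta=o(1/\log(1/\varepsilon))$. Then $H(\tilde u)\le H(u)+o(1)$.*

*Proof.* By passing through an intermediate variable, it suffices to treat $\theta=0$ and $s=0$ separately.

Let $\theta=0$. For a pair of points at distance at most $\log(1/\varepsilon)$, the kernel grows by a factor of at most $e^{4s\log(1/\varepsilon)}=1+o(1)$. For any other pair, the new kernel value is $o(1/K)$. Thus $1+\tilde S\le(1+o(1))(1+S)$.

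Let $s=0$. With $u_0=u$, exchangeability gives

$$
H(u)=\mathbb E\,\frac1{K+1}\sum_{i=0}^K\log\sum_{j=0}^K\kappa(u_i,u_j).
$$

Each logarithm lies in $[0,\log(K+1)]$. Apply Lemma A.1 with $\mu$ counting the unchanged points and $\nu$ counting the new positions of the others. This gives $H(\tilde u)\le H(u)+\theta\,(C+\log(K+1))$. ∎

**Lemma A.3 (Coercivity).** *Let Assumption 3.3 hold. Put $\gamma=1/(m+3)$ and $Y=\varepsilon^k/\rho_{Q(c)}(u)$, and let $h(c)=\mathbb E_Qu$ for $c\in Q$. Then*

$$
\mathbb E|u-h(c)|^2\le CA,\qquad \mathbb E\,Y^\gamma\le C(1+A),\qquad F\ge A-C\log(2+A).
$$

*Proof.* Assumption 3.3, applied to each coordinate of $u$, gives

$$
\mathbb E[|u-h(c)|^2;c\in Q]\le B\,\mathbb E[|u-u'|^2;c\in Q^*].
$$

Summing over $Q$ proves the first claim.

Fix $y\ge1$ and a grid of unit cubes. If $c\in Q$, $u\in P$ and $Y\ge y$, then the pair $(Q,P)$ satisfies $\mathbb P(c\in Q,u\in P)\le e^{m+1}\varepsilon^k/y$. For $M\ge1$, at most $C\varepsilon^{-k}M^{m+1}$ pairs are compatible with $|u-h(c)|\le M$. Hence

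$$
\mathbb P(Y\ge y)\le CA/M^2+CM^{m+1}/y.
$$

Taking $M=y^\gamma$ gives $\mathbb P(Y\ge y)\le C(1+A)y^{-2\gamma}$, and the second claim follows by integration. The third follows from $\rho\ge\rho_Q$ and Jensen's inequality. ∎

### A.3 Proof of Theorem 4.1

The proof has five steps. Steps 1 and 2 treat the infinite-batch loss $F$. Steps 3 and 4 reduce $\mathcal L$ to $F$, and Step 5 constructs the decoders.

Fix $t$ with $k/m<t<\min\{1,a/2\}$, and put

$$
T=\varepsilon^{-t},\qquad \Lambda=K\varepsilon^k .
$$

Then $T/R\to0$, and $\Lambda$ grows like a positive power of $1/\varepsilon$.

**Step 1: $F^*\le C$.** Choose $q\in(0,1)$ with $qtm>k$. For $i=1,\dots,m$, independently draw $\omega_i\sim\mathcal N(0,I_k)$ and $\phi_i$ uniform on $[0,2\pi]$. Set

$$
G_i(y)=T\sin\big(\langle\omega_i,y\rangle/(\varepsilon T)+\phi_i\big).
$$

The difference $G_i(y)-G_i(y')$ has the law of $2T\cos(\phi_i)\sin(sZ)$, where $s=|y-y'|/(2\varepsilon T)$ and $Z$ is an independent standard normal variable. Since $q<1$, we have $\mathbb E|\cos\phi_i|^{-q}\le C$ and $\mathbb E|\sin(sZ)|^{-q}\le C\min\{s,1\}^{-q}$. Using $e^{-v^2}\le|v|^{-q}$ and independence over $i$,

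$$
\mathbb E\,e^{-|G(y)-G(y')|^2}\le C\min\big\{1,(\varepsilon/|y-y'|)^{qm}\big\}+CT^{-qm}. \tag{2}
$$

Let $u$ be the image of $G(\hat c(x))$ under $v\mapsto(v,\sqrt{R^2-|v|^2})$. On $[-T,T]^m$, this map is $2$-Lipschitz and does not decrease distances. By Assumption 3.2, the average of $A$ over $G$ is at most $C$.

For independent views, $\mathbb P(|\hat c(x)-\hat c(x_1)|\le s)\le C(s+\varepsilon)^k$ for all $s>0$. Since $qm>qtm>k$, summing (2) over dyadic distances shows that the average of $\mathbb E\rho(u)$ over $G$ is at most $C\varepsilon^k$. By Jensen's inequality, some realisation of $G$ has $F\le C$.

**Step 2: Overlap is bounded by excess loss.** Separating sets by a random perturbation is an idea from embedding theory [19]. Here we also have to control the cost of the perturbation.

Let $\beta=(1-t)/4$ and $w=\varepsilon^{2\beta}$. Partition $[0,1]^k$ into boxes, called *blocks*, which are unions of cells and have sides between $\varepsilon^\beta$ and $3\varepsilon^\beta$. Let $\Gamma$ be the union of their boundaries. The *core* of a block is the union of its cells at distance at least $2w$ from $\Gamma$.

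Let $J\ge1$ be the index of the core containing $c$, and put $J=0$ if there is none. Then $\mathbb P(J=0)\le C\varepsilon^\beta$. For $j\ge1$, define

$$
\mu_j=\mathbb P(u\in\cdot\,,\,J=j),\qquad \rho_j=\kappa\mu_j .
$$

We claim that all encoders with $A=O(1)$ satisfy

$$
\mathbb E\Big[\log\frac{\rho(u)}{\rho_J(u)};\,J\ne0\Big]\le F-F^*+o(1). \tag{3}
$$

*Random rotations.* For a skew-symmetric matrix $\Omega$, the matrix $O(\Omega)=(I-\Omega)^{-1}(I+\Omega)$ is orthogonal. The map $O$ is $2$-Lipschitz in operator norm, because $O(\Omega)=2(I-\Omega)^{-1}-I$ and $\|(I-\Omega)^{-1}\|\le1$.

Let $\Omega$ be uniform on the skew-symmetric matrices of size $m+1$ with Frobenius norm at most $T/R$. Then, for all $v,v'$ on the sphere,

$$
\mathbb E\,\kappa(O(\Omega)v,v')\le CT^{-m}. \tag{4}
$$

To see this, note that $(I-\Omega)(O(\Omega)v-v')=\Omega(v+v')+v-v'$ and $\|I-\Omega\|\le2$. Hence

$$
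\kappa(O(\Omega)v,v')\le\exp\big(-\tfrac14|\Omega(v+v')+v-v'|^2\big).
$$

If $|v+v'|\ge R$, then $\Omega(v+v')$ has density at most $CT^{-m}$ on the $m$-dimensional space $(v+v')^\perp$. This gives (4). Otherwise $|v-v'|\ge\sqrt3R$, and the right-hand side is at most $e^{-R^2/16}\le CT^{-m}$.

*The modified encoder.* Take independent copies $\Omega_j$ of $\Omega$, one for each block. For $y$ in block $j$, set

$$
\Omega(y)=\min\{1,\operatorname{dist}(y,\Gamma)/w\}\,\Omega_j .
$$

This function vanishes on $\Gamma$ and is $T/(Rw)$-Lipschitz. Define a new encoder by $u^+=O(\Omega(\hat c(x)))\,u$, and mark its quantities by a superscript $+$. By Assumption 3.2, the distance between the embeddings of a positive pair grows by at most $C\varepsilon T/w=C\varepsilon^{2\beta}$. Therefore $A^+\le A+o(1)$.

*Its uniformity term.* Let $\mu=\mathbb P(u^+\in\cdot\,,\,J\ne0)$. Since $\rho^+\le1$, Lemma A.1 gives

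$$
\mathbb E\log\rho^+(u^+)\le\mathbb E[\log\kappa\mu(u^+);J\ne0]+C\varepsilon^\beta .
$$

On $\{J=j\}$ with $j\geq1$, we have $u^+=O(\Omega_j)u$. Core $j$ thus contributes exactly $\rho_j(u)$ to $\kappa\mu(u^+)$. By (4), the other cores together contribute at most $CT^{-m}$ on average over the rotations. Moreover, $\rho_J\ge\rho_{Q(c)}$ on $\{J\ne0\}$. By Jensen's inequality, some choice of rotations satisfies

$$
\mathbb E\log\rho^+(u^+)\le\mathbb E[\log\rho_J(u);J\ne0]+\mathbb E\log(1+C\varepsilon^{tm-k}Y)+C\varepsilon^\beta .
$$

The middle term is $o(1)$, by $\log(1+y)\le y^\gamma/\gamma$ and Lemma A.3.

For the original encoder, use $(\log_+Y)^2\le CY^\gamma$ and Cauchy–Schwarz to get

$$
\mathbb E[-\log\rho(u);J=0]\le C\varepsilon^\beta\log(1/\varepsilon)+\mathbb E[\log_+Y;J=0]=o(1).
$$

Combining these bounds with $F^*\le F^+$ proves (3).

**Step 3: Removing isolated embeddings.** We claim that for every encoder $g$ there is an encoder $\tilde g$ with

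$$
\mathbb P(\tilde g(x)\ne g(x))\le C\sqrt\eta,\qquad A(\tilde g)\le(1+o(1))A_0(g)+o(1), \tag{5}
$$

where $\eta=\Lambda^{-1/(m+5)}$ and the $o(1)$ terms are uniform in $g$. The argument is a truncation in the spirit of [20].

*(a) $D$ is small within a ball.* For every cell $Q$ and every ball $\mathcal B$ of radius $r$,

$$
\mathbb E_Q[\min\{D,r^2\};\,u\in\mathcal B]\le C\eta^2(1+r^2). \tag{6}
$$

Split $\mathcal B$ into at most $C\eta^{-(m+1)}$ pieces of diameter at most $\eta r$. Call a piece $P$ *light* if $K\,\mathbb P(u\in P)<2\eta^{-2}$. Since $\mathbb P(c\in Q^*)\ge\varepsilon^k/B$, the light pieces have total $\mathbb P_Q$-probability at most $C\eta^{-(m+3)}/\Lambda=C\eta^2$.

By Chebyshev's inequality, any other piece contains at least $\eta^{-2}$ negatives, except with probability at most $2\eta^2$. The negatives are independent of $(c,u)$. If the piece containing $u$ has that many, then $S\ge\eta^{-2}e^{-\eta^2r^2}$, so $D\le\eta^2+\eta^2r^2$. This proves (6).

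*(b) Local quantiles are controlled by $A_0$.* Fix $Q$, and let $v,v^*$ be independent with the law of $u$ under $\mathbb P_Q$. Put $n=\lfloor\log_2(1/\eta)\rfloor$. For $1\le j\le n$, let

$$
r_{Q,j}=\min\{r\ge0:\ \mathbb P(|v-v^*|>r)\le2^{-j}\}.
$$

By Fubini's theorem, there is a point $o_{Q,j}$ on the sphere with $\mathbb P_Q(|u-o_{Q,j}|>r_{Q,j})\le2^{-j}$.

Write $r=r_{Q,n}$, $o=o_{Q,n}$ and $V=\mathbb E\min\{|v-v^*|,r\}^2$. Since $\mathbb P(|v-v^*|\ge r_{Q,j})\ge2^{-j}$, summation by parts gives

$$
\eta r^2\le\sum_{j=1}^n2^{-j}r_{Q,j}^2\le2V. \tag{7}
$$

If $r=0$, then $V=0$. Otherwise define

$$
\Phi(v)=\Big((v-o)\min\Big\{1,\Big(2-\frac{|v-o|}{2r}\Big)_+\Big\},\ \min\{|v-o|,2r\}\Big).
$$

This map is $3$-Lipschitz, has norm at most $3r$, and is constant where $|v-o|\ge4r$. Whenever $|v^*-o|\le r$, it satisfies $|\Phi(v)-\Phi(v^*)|\ge\min\{|v-v^*|,r\}$.

The ball of radius $r$ about $o$ has probability at least $1/2$. Apply the triangle inequality for the truncated distance, through a third independent point conditioned to lie in this ball. This gives $V\le8\,\mathbb E|\Phi(v)-\Phi(v^*)|^2$. By Assumption 3.3 and the exchangeability of the views,

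$$
V\le C\,\mathbb E_Q|\Phi(u)-\Phi(u')|^2\le C\,\mathbb E_Q\big[\min\{|u-u'|^2,r^2\};\,|u-o|\le4r\big].
$$

We have $\min\{|u-u'|^2,r^2\}\le(|u-u'|^2-D)_++\min\{D,r^2\}$. Together with (6) and (7), this yields

$$
V\le C\,\mathbb E_Q(|u-u'|^2-D)_++C\eta^2+C\eta V .
$$

The last term can be absorbed into the left-hand side. Summing over cells and using (7),

$$
\sum_{j=1}^n2^{-j}\sum_Q\varepsilon^kr_{Q,j}^2\le C(A_0+\eta^2).
$$

Hence there is $j\in(n/2,n]$ such that $\theta=2^{-j}\in[\eta,\sqrt{2\eta}\,]$ satisfies

$$
\theta\sum_Q\varepsilon^kr_{Q,j}^2\le C(A_0+\eta^2)/n. \tag{8}
$$

*(c) Truncation.* For this $j$, let $\mathcal B_Q$ be the ball of radius $r_{Q,j}$ about $o_{Q,j}$. Put $\tilde u=u$ if $u\in\mathcal B_{Q(\hat c(x))}$. Otherwise let $\tilde u$ be the centre of that ball. This defines $\tilde g=\tilde u/R$.

Condition on $c\in Q$. Then $Q(\hat c(x))$ and $Q(\hat c(x'))$ are neighbours of $Q$. By Assumption 3.1, each neighbour's ball contains $u$ with conditional probability at least $1-C\theta$. So $\tilde u\ne u$ has conditional probability at most $C\theta$, and the neighbours' balls have a common point.

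Let $\bar r_Q$ be the largest of their radii. Then $\tilde u$ and $\tilde u'$ lie in one fixed ball of radius $2\bar r_Q$, so $|\tilde u-\tilde u'|^2\le16\bar r_Q^2$. If neither embedding was changed, we also have

$$
|\tilde u-\tilde u'|^2\le(|u-u'|^2-D)_++\min\{D,16\bar r_Q^2\}.
$$

Using (6) and $\eta^2\le\theta$,

$$
\mathbb E\big[|\tilde u-\tilde u'|^2\mid c\in Q\big]\le\mathbb E\big[(|u-u'|^2-D)_+\mid c\in Q\big]+C\theta\bar r_Q^2+C\eta^2 .
$$

Average over $Q$ and apply (8). Since $n\to\infty$, this proves (5).

**Step 4: From $\mathcal L$ to $F$.** Take encoders with $F\le F^*+\varepsilon$. They have $A=O(1)$, by Step 1 and Lemma A.3. By (1) and Jensen's inequality, their loss is at most

$$
A+\mathbb E\log(1+K\rho(u))\le F+\log\Lambda+\mathbb E\log(1+Y/\Lambda).
$$

The last term is $o(1)$ by Lemma A.3. Thus

$$
\inf\mathcal L\le F^*+\log\Lambda+o(1). \tag{9}
$$

For a lower bound, take any encoder, condition on $u$, and write $\kappa_j=\kappa(u,u_j)\in(0,1]$. By independence of the negatives,

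$$
1=\sum_j\mathbb E\frac{\kappa_j}{S}\ge\sum_j\mathbb E\kappa_j\;\mathbb E\frac1{1+S-\kappa_j}\ge K\rho(u)\,\mathbb E\frac1{1+S}.
$$

Jensen's inequality now gives $H\ge\mathbb E\log(K\rho(u))=\log\Lambda+F-A$.

Let $g$ have excess loss $\delta$, and let $\tilde g$ be as in (5). Lemma A.2 applies, because $\eta$ decays like a power of $\varepsilon$. With (1) and the bound just proved,

$$
\mathcal L(g)\ge A_0(g)+H(\tilde g)-o(1)\ge\log\Lambda+F(\tilde g)-o(1)\big(1+A(\tilde g)\big).
$$

By (9) and Step 1, $\mathcal L(g)-\log\Lambda$ is bounded above. Lemma A.3 therefore gives $A(\tilde g)=O(1)$. Using (9) again, $F(\tilde g)\le F^*+\delta+o(1)$.

From now on, $u$, $\rho$, $\rho_j$, $\mu_j$ and $h$ refer to $\tilde g$. By (3),

$$
\Delta:=\mathbb E\Big[\log\frac{\rho(u)}{\rho_J(u)};\,J\ne0\Big]\le\delta+o(1). \tag{10}
$$

Since $\tilde g(x)=g(x)$ with probability tending to one, it suffices to prove the theorem for $\tilde g$.

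**Step 5: Decoding.** For (i), guess block $j$ with probability $\rho_j(u)/\rho(u)$. These probabilities sum to at most one. By (10) and Jensen's inequality, the guess equals $J$ with probability at least $e^{-\delta}-o(1)$. Some deterministic rule does at least as well. The centre of the correct block is within $C\varepsilon^\beta$ of $c$, which proves (i).

For (ii), we have $\Delta\to0$. Take a grid of side $\lambda\ge1$ in $\mathbb R^{m+1}$. Label each cube $P$ by an index $j(P)\geq 1$ that maximises $\mu_j(P)$. On $\{J\ne0\}$, let $W=\rho_J(u)/\mu_J(P(u))$. Lemma A.1, applied to each $\mu_j$, gives $\mathbb E[W;J\ne0]\le C$.

If $J\ne0$ and $j(P(u))\ne J$, then

$$
\rho(u)\ge\rho_J(u)+e^{-(m+1)\lambda^2}\mu_J(P(u)).
$$

The integrand in (10) is nonnegative. Splitting according to whether $W>\lambda$, Markov's inequality gives

$$
\mathbb P\big(J\ne0,\ j(P(u))\ne J\big)\le\frac C\lambda+\frac{\Delta}{\log\big(1+e^{-(m+1)\lambda^2}/\lambda\big)} .
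$$

Let $\lambda\to\infty$ slowly enough that this bound tends to zero. It holds for every translate of the grid. By averaging over translates, choose one for which the ball of radius $2\sqrt\lambda$ about $u$ lies inside $P(u)$ with probability at least $1-C/\sqrt\lambda$.

Let $d(v)$ be the centre of block $j(P(v))$, and put $r=\sqrt\lambda$. By Lemma A.3, $|u-h(c)|$ is bounded in probability, so $|u-h(c)|/r\to0$. With probability tending to one, the ball of radius $r$ about $h(c)$ lies inside $P(u)$, and $d$ equals the centre of block $J$ on it. Rescaling by $1/R=\sqrt{2\tau}$ proves (ii). ∎

### A.4 Proof of Theorem 4.2

Fix $t\ne a/2$ with $\min\{a/2,b/m\}<t<k/m$. Put $T=\varepsilon^{-t}$ and $\ell=\lceil\log^2(1/\varepsilon)\rceil$. Let $\pi$ be an exponential map from $\mathbb R^m$ to the sphere of radius $R$, with its origin moved to the centre of $[0,T)^m$. This map is $1$-Lipschitz.

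**Step 1: A target distribution.** There is a random vector $\xi\in[0,T)^m$ with

$$
H(\pi(\xi))\le\inf\mathcal L+o(1). \tag{11}
$$

If $t>a/2$, then $\pi$ maps the cube onto the sphere. Let $\xi$ be a measurable preimage of the embedding of an asymptotic minimiser, and use $H\le\mathcal L$.

If $t<a/2$, then $t>b/m$, and $\pi$ shrinks distances on the cube by a factor of at most $2$. For uniform $\xi$, we get $H\le\mathbb ES\le CKT^{-m}\to0$. Since $\mathcal L\ge0$, (11) follows.

**Step 2: Simulating the target by a Lipschitz map.** We use a digit construction related to the space-filling generators of [21]. Let $y=\ell c\bmod1$, which has a density in $[1/B,B]$ on $[0,1)^k$. Fix an integer $n$ with $t/n+tm/k<1$, and put

$$
M=\lceil(T\ell)^{1/n}\rceil,\qquad N=\lceil(\ell M^m)^{1/k}\rceil\ge M .
$$

Write $\xi=T\sum_{i\ge1}\xi_iM^{-i}$, with digits $\xi_i\in\{0,\dots,M-1\}^m$. Keeping only $n$ digits changes $\xi$ by at most $\sqrt m/\ell$.

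We define digit-valued functions $\zeta_1,\dots,\zeta_n$ recursively, with $\zeta_i$ constant on the grid cubes of side $N^{-i}$. On a cube of side $N^{-(i-1)}$, the earlier digits are constant. Each of its $N^k$ subcubes has conditional probability at most $B^2N^{-k}$ under the law of $y$.

Assign digit values to these subcubes so as to match the conditional law of $\xi_i$ given the earlier digits, with error at most $B^2N^{-k}$ per value. If the earlier digits have probability zero under $\xi$, assign values arbitrarily. The total variation error at each level is at most $B^2M^mN^{-k}\le B^2/\ell$. So $(\zeta_i(y))_{i\le n}$ and $(\xi_i)_{i\le n}$ can be coupled to agree with probability at least $1-C/\ell$.

Extend the $\zeta_i$ periodically to $\mathbb R^k$. Let $\psi(v)$ be the minimum of $1$ and $\ell$ times the distance from $v$ to the boundaries of the integer cubes. Define

$$
G(v)=T\sum_{i=1}^nM^{-i}\zeta_i(v)\,\psi(N^iv).
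$$

All the factors $\psi(N^iy)$ equal $1$ with probability at least $1-C/\ell$. Hence

$$
\mathbb P\big(|G(y)-\xi|>\sqrt m/\ell\big)\le C/\ell. \tag{12}
$$

The $i$th term of $G$ vanishes wherever $\zeta_i$ jumps, so its Lipschitz constant is at most $CT\ell M^{1-i}N^i$. Since $N\ge M$ and $T\ell\le M^n$, there is $\beta\in(0,1/3)$ with

$$
\operatorname{Lip}(G)\le CMN^n=\varepsilon^{-t/n-tm/k+o(1)}\le\varepsilon^{-1+3\beta}.
$$

**Step 3: The encoder is an asymptotic minimiser.** Let $L=\lceil\varepsilon^{-1+2\beta}\rceil$, and define

$$
u=\pi\Big(G\big(\lfloor L\ell\,\hat c(x)\rfloor/L\big)\Big),
$$

where the floor is taken in each coordinate. The argument of $G$ is within $C\varepsilon^{1-2\beta}$ of $\ell c$. By periodicity, $|u-\pi(G(y))|\le C\varepsilon^\beta$ almost surely, and the same holds for $u'$. Thus $A\to0$. By (1), (12), Lemma A.2 and (11),

$$
\mathcal L(g)\le A+H(u)\le H(\pi(\xi))+o(1)\le\inf\mathcal L+o(1).
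$$

**Step 4: The encoder is uninformative.** We have $\lfloor L\ell\,\hat c(x)\rfloor=\lfloor L\ell c\rfloor$ except with probability at most $CL\ell\varepsilon\to0$. Outside this event, $u$ equals $\pi(G(\lfloor Ly\rfloor/L))$, which is a function of $y$.

For $\chi\in L^1([0,1]^k)$, consider the averages

$$
v\mapsto\ell^{-k}\sum_{j\in\{0,\dots,\ell-1\}^k}\chi\big((v+j)/\ell\big).
$$

They converge to the constant $\int\chi$ in $L^1$ as $\ell\to\infty$. This is clear for continuous $\chi$, and extends to all $\chi$ because averaging is an $L^1$-contraction.

Take $\chi=(\varphi-\mathbb E\varphi(c))\,p_c$, where $p_c$ is the density of $c$. It follows that $\operatorname{Cov}(\varphi(c),e(y))\to0$ uniformly over measurable $e$ with $|e|\le1$. The same then holds with $u$ in place of $y$. Choosing $e(u)$ to be the sign of $\mathbb E[\varphi(c)\mid u]-\mathbb E\varphi(c)$ completes the proof. ∎
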